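# Shapley Fairness Without Deficit: A Percolation Threshold for Diffusion Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion auction asks buyers to invite their neighbors. It is $\epsilon$-Shapley fair if each buyer's utility lies between $\epsilon$ times her Shapley contribution and the contribution itself. The known fair auction can lose money, and Gu, Ge, Zhang and Zhao asked whether this is avoidable. We require incentive compatibility, individual rationality and non-deficit on *every* input, and determine how much fairness remains possible in large sparse markets.

Consider a fixed number of items with bounded combinatorial valuations, on networks with site percolation threshold $p_c<1$. The seller's contacts and the interested buyers are random and grow in number, but remain sparse. For every $\epsilon\le 1$ below $(1-p_c)/p_c$, we construct an auction that is $\epsilon$-Shapley fair with high probability. For a class of valuation distributions that includes the uniform ones, no auction achieves this above $(1-p_c)/p_c$. On Erdős–Rényi networks of mean degree $d>1$, the optimal ratio is therefore $\min\{1,d-1\}$.

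For one item we also give a prior-free auction for arbitrary networks and unbounded values. It is exactly fair whenever the seller's contribution, minus the largest buyer contribution, is at least half of the optimal welfare. The coefficient of this margin is optimal.

## 1 Introduction

In a diffusion auction, a seller reaches buyers through a social network and must persuade them to invite their own competitors. The VCG mechanism provides this incentive, but may pay out more than it collects. The Information Diffusion Mechanism (IDM) avoids the deficit, but rewards only cut-points on the way to the highest bidder (Li et al. 2017). In a well-connected network, almost nobody is such a cut-point.

Gu et al. (2024) proposed to compare each buyer's utility with her Shapley value in the welfare game. Their Permutation Diffusion Auction (PDA) is incentive compatible (IC), individually rational (IR) and $\frac1{k+1}$-Shapley fair for $k$ identical items. Its combinatorial version is $\frac1n$-Shapley fair for $n$ buyers. Both may run a deficit, and the paper closes by asking whether fairness, IC, IR and non-deficit can hold together.

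They cannot all hold at every profile, as a market with a single interested buyer shows (Section 3.3). Such a market says little about a seller who faces a large network with competing buyers. She needs incentives and solvency unconditionally, and she wants to know *in which markets* she can also afford to be fair.

We show that in large sparse markets the answer depends on one number. Let $p_c$ be the fraction of randomly retained vertices at which the network acquires a giant component. The buyers' Shapley contributions add up to a $p_c$ fraction of the optimal welfare. Under a regularity condition on valuations, an IC auction that never overpays a buyer can realize only a $1-p_c$ fraction of that welfare. The affordable fairness ratio is the quotient of the two, capped at one.

### 1.1 Our Contributions

All our auctions are IC, IR and non-deficit at every profile in their domain.

1. For one item with unbounded values, we give the *Capped Sampling Auction* (CSA). It gives every buyer exactly her Shapley contribution whenever $\phi_s-\max_i\phi_i\ge W/2$, where $W$ is the optimal welfare. The coefficient of $\max_i\phi_i$ cannot be lowered, and $\phi_s\ge W/2$ is necessary at almost every profile (Theorems 1–3).
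2. For combinatorial valuations with a public bound on welfare, we give the *Guarded Sampling Auction* (GSA), with an explicit sufficient condition for fairness (Theorem 4).
3. In sparse random markets with a fixed number of items and bounded valuations, we achieve every ratio $\epsilon\le1$ below $(1-p_c)/p_c$ with high probability. We prove a matching impossibility for *radial* valuation distributions, which include the uniform ones (Theorem 5). For one item, polynomial time suffices to approach this ratio (Theorem 6).

### 1.2 Related Work

**Diffusion Auctions.** Zhang, Zhao and Zhang (2020) extend the rewards of IDM to some buyers who are not cut-points. Zhang et al. (2026) use randomization to obtain approximate efficiency without deficit. Neither gives a Shapley guarantee. The closest work is Gu et al. (2024), from which we take the benchmark and the idea of paying marginal contributions to a random coalition. CSA borrows IDM's priority for early cut-points. Computing a buyer's allowance from the other reports is familiar from redistribution mechanisms (Cavallo 2006). GSA adapts the distance-to-instability idea from differential privacy (Dwork and Lei 2009).

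**Shapley Value and Thresholds.** We use Owen's (1972) integral formula for the Shapley value. In our game, the seller's value acts as the potential of Hart and Mas-Colell (1989). Bachrach, Porat and Rosenschein (2013) study Shapley values of connectivity games, and Kalai (2004) links small Shapley values to sharp thresholds. Kleinberg and Raghavan (2005) found a transition at branching factor two in query incentive networks. Their model concerns equilibrium referral rewards on a tree and has no fairness requirement.

## 2 Preliminaries

A seller $s$ offers $k$ items to a set $N$ of $n$ buyers. Buyer $i$ has a type $\theta_i=(v_i,r_i)$. Her valuation $v_i$ is a monotone function on bundles with $v_i(\emptyset)=0$, and $r_i$ is her neighbor set. Identical items are a special case. She may report any valuation in the domain and any subset of $r_i$. Reporting $j$ creates an invitation arc $i\to j$. The seller invites all her own neighbors.

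Fix a reported profile $\theta$. For $B\subseteq N$, let $F(B)$ be the set of buyers in $B$ reachable from $s$ through $B$. Let $w(B)$ be the optimal welfare among $F(B)$, and put $W=w(N)$. A mechanism must ignore buyers outside $F(N)$. Deleting a set $Z$ of buyers gives the profile $\theta^{-Z}$, whose welfare function is $B\mapsto w(B\setminus Z)$. We write $B-i$ for $B\setminus\{i\}$.

Utilities are quasilinear, and mechanisms are measurable and may be randomized. Let $u_i$ be the expected utility of a truthful buyer $i$. A mechanism is:

- **IC** if reporting the true valuation and all neighbors always maximizes expected utility;
- **IR** if $u_i\ge0$ at every profile;
- **non-deficit (ND)** if expected revenue is nonnegative at every profile.

The *Shapley contributions* $\phi_s$ and $\phi_i$ are the Shapley values of the game in which $B\cup\{s\}$ is worth $w(B)$ and coalitions without $s$ are worth zero. They are nonnegative and sum to $W$.

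**Definition 1.** A mechanism is **$\epsilon$-Shapley fair ($\epsilon$-SF) at $\theta$** if $\epsilon\phi_i(\theta)\le u_i(\theta)\le\phi_i(\theta)$ for every buyer $i$.

This is the condition of Gu et al., applied to one profile.

*Remark.* IR and ND can be made to hold in every realization. Let $\mathsf{SW}$ be the realized reported welfare and $\pi_i$ the bundle of buyer $i$. Charge her $v_i(\pi_i)-u_i\,\mathsf{SW}/\mathbb E[\mathsf{SW}]$, evaluated at the reports, or zero if $\mathbb E[\mathsf{SW}]=0$. Expected payments do not change, so IC is preserved. Truthful utilities are nonnegative, and so is revenue, because $\sum_iu_i\le\mathbb E[\mathsf{SW}]$.

Let $S_t$ contain each buyer independently with probability $t$. Define
$$g(t)=\mathbb E\,w(S_t),\qquad \Delta_i(t)=\mathbb E[w(S_t)-w(S_t-i)].$$
Generate the Shapley order by independent uniform arrival times. A seller arriving at time $t$ contributes $g(t)$ in expectation. A buyer arriving at time $t$ finds the seller present with probability $t$, so she contributes $t\,\mathbb E[w(S_t\cup\{i\})-w(S_t-i)]=\Delta_i(t)$. These observations and differentiation of $g$ give
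$$\phi_s=\int_0^1g,\qquad \phi_i=\int_0^1\Delta_i=\phi_s(\theta)-\phi_s(\theta^{-i}),\qquad \sum_i\Delta_i(t)=tg'(t).\tag{1}$$

*VCG on $S$* allocates efficiently within $F(S)$ and charges each $i\in F(S)$ the amount $w(S-i)-w(S)+v_i(\pi_i)$. It is IC and IR. Indeed, any report gives $i$ the welfare of an allocation that is also feasible under her truthful report, evaluated with her true valuation, minus the constant $w(S-i)$.

Fix $\epsilon\in(0,1]$ and $\tau\in[0,1]$. Put $\lambda(t)=\epsilon$ for $t<\tau$ and $\lambda(t)=1$ otherwise. The **$(\epsilon,\tau)$-lottery** draws $t$ uniformly from $[0,1]$. It returns $S_t$ with probability $\lambda(t)$, and $\emptyset$ otherwise. *Sampled VCG* runs VCG on the returned set. Define
$$\Psi(\theta)=2\int_0^1\lambda(t)g(t)\,dt+(1-\epsilon)\,\tau\, g(\tau).$$

**Lemma 1.** *Sampled VCG is $\epsilon$-SF at every profile, and its expected revenue is $\Psi-W$.*

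*Proof.* Buyer $i$ receives $\int\lambda\Delta_i\in[\epsilon\phi_i,\phi_i]$. By (1), revenue is $\int\lambda\,(g-tg')$. Apply $\int_a^b(g-tg')=2\int_a^bg-[tg]_a^b$ on $[0,\tau]$ and on $[\tau,1]$. ∎

The function $\Psi$ is a nonnegative combination of the numbers $w(B)$, with coefficients independent of the reports. Hence it cannot decrease when bids rise or arcs are added. Since $g$ is nondecreasing,
$$\big(2-(1+\epsilon)\tau\big)\,g(\tau)\le\Psi\le2W.\tag{2}$$
For $\epsilon=1$, the parameter $\tau$ is irrelevant, $\Psi=2\phi_s$, and the expected welfare of sampled VCG is $\phi_s$.

Cancelling the sale whenever $\Psi<W$ would destroy IC, since a buyer could shade her bid or hide a valuable neighbor to keep the sale alive. The next two sections remove the deficit without creating this incentive.

## 3 Capped Sampling Auction

In this section there is one item, and values are arbitrary nonnegative numbers. Ties are broken by a fixed order on the buyers.

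### 3.1 The Definition of CSA

CSA limits each buyer's reward to what the market could finance without her. A cut-point whose bid exceeds her limit gets priority for the item.

Let $\theta\wedge c$ be $\theta$ with all bids truncated at $c$. The function $c\mapsto\Psi(\theta\wedge c)$ is continuous, concave, bounded and zero at zero. So there is a finite number $C(\theta)$ such that, for $c\geq0$,
$$c\le C(\theta)\iff c\le\Psi(\theta\wedge c).\tag{3}$$
The **cap** of buyer $i$ is $C_i=C(\theta^{-i})$. It does not depend on her report, and $C_i\le C(\theta)$.

Given $S$, a buyer $j\ne i$ is a *cut-point for* $i\in F(S)$ if $i\notin F(S-j)$. The cut-points for $i$ lie in $F(S-i)$ and appear in the same order on every simple path from $s$ to $i$. Their identities do not depend on $i$'s report.

Call $i\in F(S)$ a **leader** if she outbids everyone in $F(S-i)$. The top bidder of $F(S)$ is a leader, and every other leader is a cut-point for her. Thus the leaders form a chain, which we order starting from the seller.

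> **Algorithm 1: Capped Sampling Auction**
>
> 1. Draw $S$ from the $(\epsilon,\tau)$-lottery. Stop if $F(S)=\emptyset$.
> 2. For $i\in F(S)$, let $a_i=w(S-i)$. Let $h_i$ be the highest bid in $F(S)\setminus\{i\}$, or zero if there is none.
> 3. Give the item to the first leader $i$ with $v_i>C_i$. If there is none, give it to the top bidder of $F(S)$.
> 4. The winner $i$ pays $a_i$. Every other $i\in F(S)$ receives $b_i=(\min\{C_i,h_i\}-a_i)^+$.

**Example 1.** Let $\epsilon=1$. The seller knows buyers 1, 2 and 3, and buyer 3 knows buyer 4. Their values are $9,9,0,10$. Then
$$\phi_s=\tfrac{199}{30},\qquad\phi_1=\phi_2=\tfrac{21}{20},\qquad\phi_3=\phi_4=\tfrac{19}{30}.$$
All caps exceed 10. CSA gives every buyer her contribution and earns $49/15$.

If buyer 4 instead has value 100, sampled VCG pays buyer 3 a reward of 100 in the sample $\{3,4\}$ and loses money in expectation. CSA limits this reward to $C_3=12$.

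### 3.2 IC and IR Analysis

**Theorem 1.** *CSA is IC and IR for every realization of $S$.*

*Proof.* Fix $S$ and the other reports. Buyer $i$ cannot affect whether $i\in F(S)$, so suppose that this holds. She wins exactly when:

- (a) she outbids everyone in $F(S-i)$;
- (b) she is the top bidder of $F(S)$, or her bid exceeds $C_i$;
- (c) every leader $j$ who is a cut-point for $i$ has $v_j\le C_j$.

Conditions (a) and (b) both hold if her bid exceeds
$$\max\{a_i,\min\{C_i,h_i\}\}=a_i+b_i,$$
and one of them fails if her bid is below this number.

Consider (c). Whether a cut-point $j$ is a leader does not depend on $i$'s report, because $i\notin F(S-j)$. The cap $C_j$ may depend on that report. However, by (3), the inequality $v_j\le C_j$ is determined by $\theta\wedge v_j$. Any bid satisfying (a) is at least $v_j$, and so is truncated to $v_j$.

Hence (c) has the same truth value for all bids satisfying (a). Call $i$ *unblocked* if it is true. Inviting more neighbors can only raise $C_j$, so it keeps her unblocked.

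With her invitations fixed, a blocked buyer receives $b_i$ whatever she bids. An unblocked buyer chooses between receiving $b_i$ and buying at price $a_i$. Truthful bidding gives her the better option, worth $\max\{b_i,v_i-a_i\}\geq0$. Finally, $a_i$ is independent of her invitations and $b_i$ is nondecreasing in them. Inviting everyone is therefore optimal. ∎

### 3.3 Revenue and Fairness Analysis

**Theorem 2.** *CSA is ND and satisfies $u_i\le\phi_i$ at every profile. It is $\epsilon$-SF whenever $\Psi(\theta^{-i})\ge W$ for all $i$. In particular, for $\epsilon=1$ it is exactly fair whenever*
$$\phi_s-\max_{i\in N}\phi_i\ \ge\ W/2.$$

*Proof.* Let $C\ge\max_iC_i$, and put $w^C=\min\{w,C\}$. Fix $S$. A loser $i$ receives at most $w^C(S)-w^C(S-i)$. The winner $j$ pays
$$a_j=w^C(S)-\big[w^C(S)-w^C(S-j)\big]+(a_j-C)^+.$$
Revenue is therefore at least
$$w^C(S)-\sum_i\big[w^C(S)-w^C(S-i)\big]+(a_j-C)^+.\tag{4}$$
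Without its last term, this is the revenue of VCG on $S$ at the profile $\theta\wedge C$. Both revenues are zero if $F(S)=\emptyset$. By Lemma 1, expected revenue is at least $\Psi(\theta\wedge C)-C$. For $C=C(\theta)$, this is nonnegative by (3).

Buyer $i$'s utility in the sample is at most $w(S)-w(S-i)$, so $u_i\le\phi_i$. If $\Psi(\theta^{-i})\ge W$ for all $i$, then (3) gives $C_i\ge W$ for all $i$. CSA then coincides with sampled VCG. For $\epsilon=1$, (1) gives $\Psi(\theta^{-i})=2(\phi_s-\phi_i)$. ∎

Both the fraction one half and the margin are forced.

**Theorem 3.** *Consider any IC, IR and ND single-item auction with values in $[0,\infty)$.*

1. *On each network, the value profiles at which it is 1-SF and $\phi_s<W/2$ have Lebesgue measure zero.*
2. *For every $c\in[0,1)$, it fails to be 1-SF at some profile with $\phi_s-c\max_i\phi_i\ge W/2$.*

*Proof.* (1) Fix $v_{-i}$. By IC, $u_i$ is convex in $v_i$, and its derivative is $i$'s winning probability wherever it exists. The same holds for $\phi_i$ and sampled VCG with $\epsilon=1$. Two convex functions have equal derivatives at all but countably many of the points where they agree.

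By Fubini's theorem, the two mechanisms thus have the same winning probabilities at almost every 1-SF profile. They also give the same utilities there. So revenue is $2\phi_s-W$, which must be nonnegative.

(2) Let the seller know $\ell$ relays, each adjacent to one further buyer $z$. Give $z$ value $y>0$, give relay $i$ value $x\in[0,y]$, and give the other relays value zero. Then $W=y$, and all contributions are affine in $x$. At $x=0$,
$$\phi_i=\beta y,\qquad \beta=\int_0^1t^2(1-t)^{\ell-1}dt>0.$$

At $x=y$, let $\ell\to\infty$. Then (1) gives $\phi_s/y\to\int_0^1(2t-t^2)\,dt=2/3$. Both $\phi_i/y$ and $\phi_z/y$ tend to $\int_0^1t(1-t)\,dt=1/6$, and the other contributions vanish. Since $2/3-c/6>1/2$, we can fix $\ell$ so that the condition in (2) holds for all $x$ in a nontrivial interval ending at $y$.

Suppose the auction is 1-SF at all these profiles. The convex function $u_i$ agrees with the affine function $\phi_i$ on an interval, so $u_i\ge\beta y$ at $x=0$. This applies to every relay. When all relays have value zero, ND therefore forces $z$ to pay $P(y)\ge\delta y$ for every $y>0$, where $\delta=\ell\beta\leq1$.

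Let $q(y)$ be $z$'s winning probability, and put $y'=2y/\delta$. By IC, and since IR gives $P(y)\le y$,
$$y'\big(q(y')-q(y)\big)\ge P(y')-P(y)\ge\delta y'-y=\delta y'/2.$$
Each such step raises $q$ by at least $\delta/2$. Repeating it contradicts $q\le1$. ∎

The last two paragraphs, with $\epsilon\beta$ in place of $\beta$, also rule out $\epsilon$-fairness at all profiles for any $\epsilon>0$. This is why Definition 1 is stated profile by profile.

## 4 Extension to Combinatorial Auctions

Now allow arbitrary monotone valuations from a domain with a public bound $\Omega>0$ such that $W\le\Omega$ at every profile. For example, no bundle may be worth more than its retail price.

GSA phases in sampled VCG as the market becomes robustly profitable. Fix $\gamma\in(0,1]$ and define
$$\rho(\theta)=\min\{|Z|:\Psi(\theta^{-Z})<(1+\gamma)\Omega\},\qquad\rho_i=\rho(\theta^{-i}).$$
The number $\rho_i$ is independent of $i$'s report. By monotonicity of $\Psi$, we have $\rho-1\le\rho_i\le\rho$. Put
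$$f(0)=0,\qquad f(j)=\min\Big\{1,\frac{(1+\gamma)^{j-1}}{4k}\Big\}\ \ (j\ge1),\qquad L=1+\Big\lceil\frac{\ln 4k}{\ln(1+\gamma)}\Big\rceil.$$

> **Algorithm 2: Guarded Sampling Auction**
>
> 1. Draw $S$ from the $(\epsilon,\tau)$-lottery. Independently draw $U$ uniformly from $(0,1]$.
> 2. Each buyer $i$ with $U\le f(\rho_i)$ gets her bundle and payment from VCG on $S$.
> 3. Order $F(N)$ by distance from $s$, breaking ties by index. Let $j$ be the first buyer, if any, who values the grand bundle at least $\Omega/(2k)$. If $U>1/2$ and $\rho_j\le1$, sell it to her at that price.

The allocation is feasible. If Step 3 makes a sale, then $\rho\le2$, so every $f(\rho_i)\le1/2<U$ and Step 2 does nothing.

**Theorem 4.** *On a domain with $W\le\Omega$, GSA is IC, IR and ND. It coincides with sampled VCG, and so is $\epsilon$-SF, whenever $\Psi(\theta^{-Z})\ge(1+\gamma)\Omega$ for all $|Z|\le L$.*

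*Proof.* **IC and IR.** Fix $S$, $U$ and the other reports. If $U\le f(\rho_i)$, buyer $i$ faces VCG on $S$. If $U>1/2$ and $\rho_i\le1$, she faces a posted price, provided that no earlier buyer accepts it. Her invitations cannot change which buyers precede her. In all other cases she gets nothing. Her report does not affect which case applies.

**ND.** Let $\bar p_i$ be $i$'s expected payment in sampled VCG. Step 2 earns $\sum_if(\rho_i)\bar p_i$. Since $\bar p_i\ge-\phi_i$, the sum of the $\bar p_i$ over any set of buyers is at least $-\Omega$. Step 3 never loses money.

If $\rho=0$, Step 2 does nothing.

If $\rho=1$, Step 2 loses at most $\Omega/(4k)$. By (2), $W\ge\Omega/2$. An allocation serves at most $k$ buyers, so some reachable buyer values the grand bundle at least $\Omega/(2k)$. Step 3 therefore earns $\Omega/(4k)$ in expectation.

If $\rho\ge2$, Lemma 1 gives $\sum_i\bar p_i=\Psi-W\ge\gamma\Omega$. Each $\rho_i$ is $\rho-1$ or $\rho$, so
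$$\sum_if(\rho_i)\bar p_i\ge f(\rho-1)\,\gamma\Omega-\big(f(\rho)-f(\rho-1)\big)\Omega\ge0.$$

**Fairness.** The hypothesis gives $\rho_i\ge L\geq3$ for all $i$. Then $f(\rho_i)=1$ and Step 3 makes no sale. ∎

## 5 Fairness on Large Networks

### 5.1 The Definition of Sparse Markets

Let $G_n$ be a deterministic or random undirected graph on $n$ buyers. We write *whp* for "with probability tending to one". The sequence has **percolation threshold** $p_c\in[0,1)$ if the largest component of $G_n[S_t]$:

- has size $o(n)$ in probability for each $t<p_c$;
- has size at least $c_tn$ whp for each $t>p_c$, for some $c_t>0$.

Let $\chi_n(t)$ be the expected size of the component of a uniformly random vertex in $G_n[S_t]$, counted as zero if the vertex is not sampled.

Fix $k$ and a distribution $\mu$ on valuations that has bounded support and is not concentrated at zero. The valuation domain is $\operatorname{supp}\mu\cup\{0\}$. Let $\Omega$ be the largest welfare attainable with valuations from this domain.

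**Definition 2.** In a **sparse market** on $G_n$, the seller knows each buyer with probability $D/n$. Each buyer is *interested* with probability $K/n$. Interested buyers draw valuations from $\mu$, and the others have valuation zero. All these draws are independent of each other and of $G_n$. As $n\to\infty$, we require
$$D,K\to\infty,\qquad DK\chi_n(t)=o(n)\quad\text{for every }t<p_c.$$

The last condition says that the seller needs long chains of invitations to find interested buyers. It holds whenever $D$ and $K$ grow slowly enough, because $\chi_n(t)=o(n)$ below the threshold.

Call $\mu$ **radial** if it is the law of $\xi z$, where $z$ is a bounded random valuation and $\xi\in[0,1]$ is independent of $z$, with $\Pr[\xi\le x]=x^m$ for some $m\ge1$. The uniform distribution on any compact convex set of valuations containing zero is radial, with $m$ its dimension.

### 5.2 Fairness Analysis

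**Theorem 5.** *Consider sparse markets with threshold $p_c$, and let $\epsilon\in(0,1]$. Read $(1-p_c)/p_c$ as $\infty$ if $p_c=0$.*

1. *If $\epsilon<(1-p_c)/p_c$, then GSA with suitable constants $\tau,\gamma$ is $\epsilon$-SF whp. For $k=1$, so is CSA.*
2. *If $\epsilon>(1-p_c)/p_c$ and $\mu$ is radial, then every sequence of IC, IR and ND auctions satisfies*
$$\limsup_{n\to\infty}\ \Pr[\text{the auction is }\epsilon\text{-SF at }\theta]\ \le\ \frac{1-p_c}{\epsilon\,p_c}<1.$$

*For radial $\mu$, the supremum of the ratios achievable whp is therefore $\min\{1,(1-p_c)/p_c\}$.*

The proof uses three propositions. The first computes what the buyers deserve. The second shows that almost all of it is owed to buyers who only forward invitations. The third bounds the welfare from which a fair auction can pay them. Let $T$ be the set of interested buyers.

**Proposition 1.** *In $L^1$, $g(t)\to0$ for $t<p_c$ and $g(t)\to\Omega$ for $t>p_c$. Consequently $\phi_s\to(1-p_c)\Omega$ and $\sum_{i\in N}\phi_i\to p_c\Omega$ in $L^1$.*

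**Proposition 2.** *If $p_c>0$, then $\mathbb E\sum_{i\in T}\phi_i\to0$.*

**Proposition 3.** *Let $\mu$ be radial. For an IC and IR auction, let $X(\theta)$ be its expected welfare at $\theta$. If $\mathcal E$ is an event on which $u_i\le\phi_i$ for all $i$, then*
$$\mathbb E[X\mathbf 1_{\mathcal E}]\le\mathbb E\,\phi_s+m\,\mathbb E\sum_{i\in T}\phi_i.$$

*Proof of Proposition 1.* Let $t<p_c$. Positive welfare in $S_t$ requires a contact of the seller and an interested buyer, possibly the same person, in one component. The expected number of such pairs is $(D/n)(K/n)\,n\chi_n(t)\to0$.

Let $t>p_c$, and condition on $G_n$ and $S_t$ with a component of size at least $c_tn$. The seller knows one of its members with probability at least $1-e^{-c_tD}$. Choose at most $k$ valuations in $\operatorname{supp}\mu$ that attain $\Omega$. Any fixed neighborhood of one of them has positive $\mu$-measure. Since $K\to\infty$, the component whp contains $k$ buyers with valuations in each of these neighborhoods. Hence $w(S_t)\to\Omega$ in probability.

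The remaining claims follow from $0\le w\le\Omega$, (1), and $\sum_i\phi_i=g(1)-\phi_s$. ∎

*Proof of Proposition 2.* Put $\alpha=K/n$. Since $\chi_n(t)\ge t$, sparsity gives $\alpha\to0$. Let $\phi_i^0$ be $i$'s contribution after her valuation is replaced by zero. It is independent of whether $i\in T$, and it equals $\phi_i$ when $i\notin T$. Thus
$$\mathbb E\sum_{i\in T}\phi_i^0=\frac{\alpha}{1-\alpha}\,\mathbb E\sum_{i\notin T}\phi_i\le\frac{\alpha\Omega}{1-\alpha}\to0.$$

Let $\delta_i(B)$ be the decrease in $w(B)$ when $v_i$ is replaced by zero. By (1), $\phi_i-\phi_i^0=\int_0^1\mathbb E\,\delta_i(S_t)\,dt$. For a fixed $B$, at most $k$ of these decreases are positive, since an optimal allocation serves at most $k$ buyers.

Now replace each valuation by zero independently with probability $1/2$. Write $\tilde w$ and $\tilde\phi_s$ for the resulting quantities. The buyer with the largest $\delta_i(B)$ is affected with probability $1/2$, so
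$$\sum_i\delta_i(B)\le k\max_i\delta_i(B)\le2k\,\mathbb E[w(B)-\tilde w(B)].$$
It follows that $\mathbb E\sum_i(\phi_i-\phi_i^0)\le2k(\mathbb E\phi_s-\mathbb E\tilde\phi_s)$. The thinned market is a sparse market with parameter $K/2$. By Proposition 1, both expectations on the right tend to $(1-p_c)\Omega$. ∎

*Proof of Proposition 3.* Let $X_i$ be the expected value of $i$'s bundle in the given auction. Let $X_i^*$ be the same quantity in sampled VCG with $\epsilon=1$, so that $\sum_iX_i^*=\phi_s$. Both are zero for $i\notin T$.

Condition on $i\in T$ and on the whole market except her scale $\xi$. Write $u(\xi)$ and $\phi(\xi)$ for her utilities in the two mechanisms. By IC, these functions are nondecreasing and Lipschitz, and almost everywhere
$$X_i=\xi u'(\xi),\qquad X_i^*=\xi\phi'(\xi).$$

Let $\xi^*$ be the supremum of the scales at which $\mathcal E$ holds. If there is no such scale, the next bound is trivial. Otherwise continuity gives $u(\xi^*)\le\phi(\xi^*)\le\phi(1)$. Using $u(0)\ge0$,
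$$\mathbb E_\xi[X_i\mathbf 1_{\mathcal E}]\le\int_0^{\xi^*}m\xi^mu'(\xi)\,d\xi\le m\,u(\xi^*)\le m\,\phi(1).$$
Moreover,
$$m\,\phi(1)=\int_0^1\big(m\xi^m\phi(\xi)\big)'\,d\xi=\mathbb E_\xi[X_i^*+m\phi_i].$$
Take expectations and sum over $i$. ∎

*Proof of Theorem 5.* (1) The hypothesis says that $p_c<1/(1+\epsilon)$. Choose $\tau$ strictly between these numbers, and set $\gamma=(1-(1+\epsilon)\tau)/2$. Since $\Omega-w\geq0$, every $Z\subseteq N$ satisfies
$$\Omega-g(\tau;\theta^{-Z})=\mathbb E\big[\Omega-w(S_\tau)\,\big|\,S_\tau\cap Z=\emptyset\big]\le\frac{\Omega-g(\tau;\theta)}{(1-\tau)^{|Z|}}.\tag{5}$$
The constant $L$ does not depend on $n$. By Proposition 1, the right side tends to zero in probability, simultaneously for all $|Z|\le L$. By (2), whp all such $Z$ satisfy
$$\Psi(\theta^{-Z})\ge(1+2\gamma)\,g(\tau;\theta^{-Z})\ge(1+\gamma)\Omega\ge W.$$
Theorems 4 and 2 now apply.

(2) Let $\mathcal E$ be the event that the auction is $\epsilon$-SF. On $\mathcal E$, ND gives $X\ge\sum_iu_i\ge\epsilon\sum_i\phi_i$. The three propositions yield
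$$\epsilon\,p_c\,\Omega\Pr[\mathcal E]-o(1)\le\mathbb E[X\mathbf 1_{\mathcal E}]\le(1-p_c)\Omega+o(1).\qquad∎$$

**Corollary 1.** *Let $G_n$ be the Erdős–Rényi graph with mean degree $d>1$. Let $D,K\to\infty$ with $DK=o(n)$, and let $\mu$ be radial. The supremum of the fairness ratios achievable whp is $\min\{1,d-1\}$.*

*For $d>2$, GSA is exactly fair whp. Its expected welfare and revenue converge in probability to $(1-1/d)\Omega$ and $(1-2/d)\Omega$.*

*Proof.* The sampled graph is an Erdős–Rényi graph of asymptotic mean degree $dt$, so $p_c=1/d$ (Erdős and Rényi 1960). For $t<1/d$, counting paths gives $\chi_n(t)\le\sum_{j\ge0}(dt)^j=O(1)$, so the market is sparse. Apply Theorem 5. Where GSA coincides with sampled VCG for $\epsilon=1$, its welfare is $\phi_s$ and its revenue is $2\phi_s-W$. ∎

In this corollary, the seller's own neighbors whp include no interested buyer, so an auction without diffusion would earn nothing.

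### 5.3 A Polynomial-Time Auction

Evaluating $\Psi$ directly takes exponential time. For one item, estimates suffice, and estimation errors need not cause an expected deficit.

**Theorem 6.** *Let $k=1$, $\epsilon\in(0,1]$, $\gamma\in(0,1/6]$ and $q=(1+\gamma)\epsilon/(1+\epsilon)$. There is an IC, IR and ND auction for unbounded values that runs in time polynomial in $n$ and $1/\gamma$. It is $(1-\gamma)\epsilon$-SF whp in every sparse market with $1-p_c>q+2\gamma$.*

As $\gamma\to0$, the condition becomes $\epsilon<(1-p_c)/p_c$.

*Proof.* Put $w^\circ(B)=\min_jw(B-j)$ and $M=\lceil(2+\ln(n/\gamma))/\gamma^2\rceil$. Draw $S,S^1,\dots,S^M$ independently from the lottery with $\lambda\equiv1$. Let $y(\theta)$ be the $\lceil(q+\gamma)M\rceil$-th largest of the numbers $w^\circ(S^l)$. With probability $\epsilon$, set $C_i=(1+\gamma)y(\theta^{-i})$ for all $i$. Otherwise set all caps to zero. Run Steps 2–4 of CSA on $S$.

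**IC and IR.** The proof of Theorem 1 used only three properties of the caps. The cap $C_i$ ignores $i$'s report, caps are nondecreasing in the arcs, and the inequality $c\le C_j$ is determined by $\theta\wedge c$. All three still hold.

**ND.** The winner's price is at least $w^\circ(S)$. For any $C\ge\max_iC_i$, (4) and Lemma 1 bound the expected revenue over $S$ from below by
$$2\,\mathbb E\min\{w(S),C\}-C+\mathbb E(w^\circ(S)-C)^+\ \ge\ \mathbb E\,w^\circ(S)+\mathbb E\min\{w^\circ(S),C\}-C.$$
Take $C=(1+\gamma)y(\theta)$ or $C=0$, according to the coin. With $\sigma(x)=\Pr[w^\circ(S)>x]$, total expected revenue is at least
$$\int_0^\infty\Big(\sigma(x)-\epsilon\Pr[y>x]\,\big(1+\gamma-\sigma(x)\big)\Big)dx.$$
If $\sigma(x)\ge q$, the integrand is nonnegative by the choice of $q$. If $\sigma(x)<q$, Chebyshev's inequality gives $\Pr[y>x]\le\sigma(x)/(M\gamma^2)\le\sigma(x)/2$, and the integrand is again nonnegative.

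**Fairness.** Choose $\tau>p_c$ with $1-\tau>q+2\gamma$. Put $x=\Omega/(1+\gamma)$ and $H_i(t)=\Pr[w(S_t-i)\ge x]$. By (5) and Markov's inequality, $\min_iH_i(\tau)\to1$ in probability.

As in (1), the expected number of buyers $j$ with $w(S_t-i)\ge x>w(S_t-i-j)$ is $tH_i'(t)$. Therefore
$$\Pr[w^\circ(S-i)\ge x]\ge\int_\tau^1(H_i-H_i')\ge(1-\tau)H_i(\tau)-\big(1-H_i(\tau)\big).$$
Whp this is at least $q+2\gamma$ for every $i$. At such a profile, Hoeffding's inequality gives $(1+\gamma)y(\theta^{-i})\ge\Omega$ for all $i$, except with probability $ne^{-2\gamma^2M}\le\gamma$.

The auction thus runs VCG on $S$ on an event of probability at least $(1-\gamma)\epsilon$ that is independent of $S$. Utilities always lie between zero and the VCG utilities, which proves the claim. ∎

## 6 Discussion

In sparse markets, exact Shapley fairness is affordable when a giant component survives the random loss of somewhat more than half of the network. For radial valuations on more fragile networks, the best ratio is $(1-p_c)/p_c$. The number of items and the complementarities between them do not affect this limit. Our auctions need only an upper bound on $p_c$, and CSA with $\epsilon=1$ needs no parameters. A wrong estimate of $p_c$ can cost fairness, but never IC, IR or ND.

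Theorem 5 keeps $k$ fixed and does not settle the boundary case $\epsilon=(1-p_c)/p_c$. We obtain polynomial time only for one item. For several items, GSA needs a public welfare bound and compares $\Psi$ with that bound instead of with $W$. This leaves the following question.

> *Is there an IC, IR and non-deficit combinatorial diffusion auction for unbounded valuations that is exactly fair whenever $\phi_s-\max_i\phi_i\ge W/2$?*

## References

- Bachrach, Y.; Porat, E.; and Rosenschein, J. S. 2013. Sharing rewards in cooperative connectivity games. *Journal of Artificial Intelligence Research* 47.
- Cavallo, R. 2006. Optimal decision-making with minimal waste: Strategyproof redistribution of VCG payments. *AAMAS*.
- Dwork, C.; and Lei, J. 2009. Differential privacy and robust statistics. *STOC*.
- Erdős, P.; and Rényi, A. 1960. On the evolution of random graphs. *Publ. Math. Inst. Hungar. Acad. Sci.* 5.
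- Gu, Z.; Ge, Y.; Zhang, Y.; and Zhao, D. 2024. Fair diffusion auctions. arXiv:2410.18602.
- Hart, S.; and Mas-Colell, A. 1989. Potential, value, and consistency. *Econometrica* 57.
- Kalai, G. 2004. Social indeterminacy. *Econometrica* 72.
- Kleinberg, J.; and Raghavan, P. 2005. Query incentive networks. *FOCS*.
- Li, B.; Hao, D.; Zhao, D.; and Zhou, T. 2017. Mechanism design in social networks. *AAAI*.
- Owen, G. 1972. Multilinear extensions of games. *Management Science* 18.
- Zhang, W.; Zhao, D.; and Zhang, Y. 2020. Incentivize diffusion with fair rewards. *ECAI*.
- Zhang, X.; Li, Z.; Cao, Y.; Huang, Y.; and Wang, H. 2026. Probabilistic mechanism design in diffusion auctions. arXiv:2605.17221.
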